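# Supermodularity of the Batch log det Error in Kalman Sensor Placement: A Proof by One Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a simpler proof of the supermodularity theorem of Tzoumas, Jadbabaie and Pappas. The setting is a linear time-variant system observed over a finite interval. Its initial condition and noises are uncorrelated and have positive definite covariances, that of the measurement noise being $\sigma^2I$. The theorem states that the $\log\det$ of the error covariance for the initial condition and process noise is supermodular and non-increasing in the sensor set. Our contributions are twofold. First, we reduce supermodularity to the inequality $p(p+\alpha+\beta)\le(p+\alpha)(p+\beta)$ between non-negative numbers, using one change of basis and Hadamard's inequality. Second, we read off from the same argument when equality holds. We close with a numerical example and a comparison with earlier proofs.

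## I. Introduction

In this paper, we ask why a sensor is worth less when other sensors are already in place. For example, a thermometer tells us less about a room that contains ten others than about a room that contains none. Tzoumas, Jadbabaie and Pappas [1, Theorem 2] made this precise for linear time-variant systems with uncorrelated, non-degenerate noises, observed over a finite interval. They considered the best linear estimate of the initial condition and process noise, and proved that the $\log\det$ of its error covariance is supermodular and non-increasing in the sensor set. The guarantees of both their placement algorithms rest on this theorem, through the classical analysis of greedy selection [2], [3]. We make two contributions.

First, we prove the theorem, under the assumptions of [1], by reducing it to an inequality between numbers. Supermodularity compares the determinants of four positive definite matrices. Two of these determinants must be bounded from below, and the other two from above. One change of basis makes the first two matrices diagonal, so their determinants *equal* the products of their diagonal entries. By Hadamard's inequality, the other two determinants are *at most* the products of theirs. It remains only to compare diagonal entries.

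In contrast, earlier proofs study how the gain from one more sensor varies with the sensors already placed. The proof in [1] follows Summers, Cortesi and Lygeros [4, Theorem 6] and differentiates this gain along a segment of matrices; Sagnol [5] uses differentiation for more general spectral functions. Shamaiah, Banerjee and Vikalo [6] treat scalar measurements by rank-one updates, and Maio and Alexanderian [7] give a short recent proof of that kind. Krause and Guestrin [8], and Tzoumas, Atanasov, Jadbabaie and Pappas [9], express the gain through entropy. One can also pass to the covariance of the measurements and use the submodularity of its log principal minors [10], where the gain is given by a distance to a subspace [11], [12]. Our proof needs no formula for the gain.

The determinant inequality behind the theorem is old: it follows, for instance, from an inequality of Seiler and Simon [13]. Our two tools are classical as well, and simultaneous diagonalization is a textbook route to inequalities between two matrices [14, Sections 7.6 and 7.8]. What we contribute is their combination in this four-matrix problem, which we have not seen elsewhere.

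Second, under the same assumptions, we obtain from the proof the pairs of sensor sets for which supermodularity holds with equality. The condition is the linear counterpart of conditional independence, the familiar equality case for entropy, and we claim only its derivation.

Section II sets up the estimation problem. Section III contains the proof and the equality case. Section IV traces the proof on an example and compares it with its predecessors, and Section V concludes.

## II. Problem Formulation

*Notation.* We write $[n]\equiv\{1,\dots,n\}$, and $e_a$ for the $a$-th standard basis vector of $\mathbb R^n$. For a real symmetric matrix $X$, the relations $X\succ0$ and $X\succeq0$ mean positive definite and positive semi-definite. The covariance of a random vector $x$ is $\mathbb C(x)$.

### A. System and Estimation Framework

Fix an integer $k\ge0$. As in [1], we discard known inputs and observe, at times $t=0,\dots,k$, the system

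$$x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$

where $x_t\in\mathbb R^n$ and the matrices $A_t$ are arbitrary.

**Assumption 1 (The sources of uncertainty are uncorrelated and non-degenerate).** *The vectors $x_0,w_0,w_1,\dots,v_0,v_1,\dots$ have finite second moments and are pairwise uncorrelated. Moreover, $\mathbb C(x_0)\succ0$, $\mathbb C(w_t)\succ0$ and $\mathbb C(v_t)=\sigma^2I$, with $\sigma>0$.*

The unknown is the batch vector $z\equiv(x_0^\top,w_0^\top,\dots,w_{k-1}^\top)^\top$, of dimension $N\equiv n(k+1)$. Its covariance $\Pi\equiv\mathbb C(z)$ is block diagonal and positive definite. By (1), $x_t=L_tz$ for an $n\times N$ matrix $L_t$ that does not depend on $C$.

Let $\mathcal O$ be the matrix obtained by stacking $CL_0,\dots,CL_k$. The minimum mean square linear estimate of $z$ from $y_0,\dots,y_k$ has the standard error covariance [15]

$$\Sigma\equiv\Pi-\Pi\mathcal O^\top\left(\mathcal O\Pi\mathcal O^\top+\sigma^2I\right)^{-1}\mathcal O\Pi.\tag{2}$$

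This formula is also the starting point of [1], where $\Sigma$ is written $\Sigma_{z_{k-1}}$.

### B. Sensor Placement Framework

**Assumption 2 (Each sensor reads one state at all times).** *For a sensor set $\mathcal S\subseteq[n]$, the rows of $C$ are the vectors $e_a^\top$ with $a\in\mathcal S$.*

We write $\mathcal O_{\mathcal S}$ and $\Sigma_{\mathcal S}$ for the resulting matrices, and set $O_{\mathcal S}\equiv\mathcal O_{\mathcal S}^\top\mathcal O_{\mathcal S}$. With no sensors, $O_\emptyset=0$ and $\Sigma_\emptyset=\Pi$. Since $C^\top C=\sum_{a\in\mathcal S}e_ae_a^\top$,

$$O_{\mathcal S}=\sum_{a\in\mathcal S}W_a,\qquad W_a\equiv\sum_{t=0}^kL_t^\top e_ae_a^\top L_t\succeq0.\tag{3}$$

**Objective 1 (Diminishing returns of the $\log\det$ error).** *Starting from (2), prove that $h(\mathcal S)\equiv\log\det\Sigma_{\mathcal S}$ is supermodular and non-increasing.*

## III. Submodularity in Optimal Sensor Placement

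In this section, we address Objective 1. We recall the definitions, verify the closed formula for $h$, and then prove the theorem.

**Definition 1 (Non-increasing and supermodular set functions).** *A function $h:2^{[n]}\to\mathbb R$ is non-increasing if $h(\mathcal S)\ge h(\mathcal S')$ whenever $\mathcal S\subseteq\mathcal S'$. It is supermodular if, whenever $\mathcal S\subseteq\mathcal S'$ and $a\in[n]\setminus\mathcal S'$,*

$$h(\mathcal S)-h(\mathcal S\cup\{a\})\ \ge\ h(\mathcal S')-h(\mathcal S'\cup\{a\}).$$

The next statement is the usual information form of (2). It appears in [1, Proposition 1], and we check it by multiplication.

**Proposition 1 (Information form of the error covariance).** *Under Assumptions 1 and 2, the matrix $M_{\mathcal S}\equiv\sigma^2\Pi^{-1}+O_{\mathcal S}\succ0$ satisfies $M_{\mathcal S}\Sigma_{\mathcal S}=\sigma^2I$.*

*Proof.* The case $\mathcal S=\emptyset$ is immediate. Otherwise, dropping subscripts, $M\Pi\mathcal O^\top=\mathcal O^\top(\mathcal O\Pi\mathcal O^\top+\sigma^2I)$. Hence (2) gives $M\Sigma=M\Pi-\mathcal O^\top\mathcal O\Pi=\sigma^2I$. ∎

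We use two textbook facts [14], and include their proofs so that all the work is visible.

**Fact 1 (Two positive definite matrices are diagonal in a common basis).** *For $N\times N$ matrices $X,Y\succ0$, there is a matrix $G$ with $|\det G|=1$ such that $G^\top XG$ and $G^\top YG$ are diagonal.*

*Proof.* Take an orthogonal matrix $U$ that diagonalizes the symmetric matrix $X^{-1/2}YX^{-1/2}$. Let $G=cX^{-1/2}U$, with $c>0$ chosen so that $|\det G|=1$. ∎

**Fact 2 (Hadamard's inequality).** *An $N\times N$ matrix $X\succ0$ satisfies $\det X\le\prod_jX_{jj}$, with equality exactly when $X$ is diagonal.*

*Proof.* Let $D$ be the diagonal part of $X$. The eigenvalues of $D^{-1/2}XD^{-1/2}$ are positive and sum to $N$. By the arithmetic-geometric mean inequality, their product $\det X/\det D$ is at most $1$. Equality holds exactly when all of them equal $1$, that is, when $X=D$. ∎

We now prove [1, Theorem 2].

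**Theorem 1 (The $\log\det$ error is supermodular and non-increasing).** *Under Assumptions 1 and 2, for every $k\ge0$, the function*

$$h(\mathcal S)=\log\det\Sigma_{\mathcal S}=2n(k+1)\log\sigma-\log\det\left(O_{\mathcal S}+\sigma^2\Pi^{-1}\right)\tag{4}$$

*is supermodular and non-increasing on $2^{[n]}$.*

*Proof.* Formula (4) follows from Proposition 1 by taking determinants.

Fix $\mathcal S,\mathcal T\subseteq[n]$. Apply Fact 1 to $M_{\mathcal S}$ and $M_{\mathcal T}$, and let $g_1,\dots,g_N$ be the columns of $G$. For any $\mathcal X\subseteq[n]$, by (3), the $j$-th diagonal entry of $G^\top M_{\mathcal X}G$ is

$$m_j(\mathcal X)\equiv\sigma^2g_j^\top\Pi^{-1}g_j+\sum_{a\in\mathcal X}g_j^\top W_ag_j.$$

This is a positive constant plus a non-negative weight for each sensor in $\mathcal X$. Since $|\det G|=1$, Fact 2 gives

$$\det M_{\mathcal X}\le\prod_jm_j(\mathcal X),\quad\text{with equality for }\mathcal X=\mathcal S\text{ and }\mathcal X=\mathcal T.\tag{5}$$

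If $\mathcal S\subseteq\mathcal T$, then $m_j(\mathcal S)\le m_j(\mathcal T)$ for each $j$, so $\det M_{\mathcal S}\le\det M_{\mathcal T}$. Thus $h$ is non-increasing.

For general $\mathcal S$ and $\mathcal T$, let $p_j\equiv m_j(\mathcal S\cap\mathcal T)$, and let $\alpha_j,\beta_j\ge0$ be the total weights in $m_j$ of $\mathcal S\setminus\mathcal T$ and $\mathcal T\setminus\mathcal S$. By (5),

$$\det M_{\mathcal S\cap\mathcal T}\,\det M_{\mathcal S\cup\mathcal T}\ \le\ \prod_jp_j(p_j+\alpha_j+\beta_j)\ \le\ \prod_j(p_j+\alpha_j)(p_j+\beta_j)\ =\ \det M_{\mathcal S}\,\det M_{\mathcal T}.\tag{6}$$

By (4), this says that $h(\mathcal S\cap\mathcal T)+h(\mathcal S\cup\mathcal T)\ge h(\mathcal S)+h(\mathcal T)$. Applied to the pair $\mathcal S\cup\{a\}$, $\mathcal S'$ of Definition 1, it is the inequality required there. ∎

The proof explains where diminishing returns come from. Along one fixed direction, information adds up over the sensors, and the logarithm of a sum grows ever more slowly. By (5), $\log\det M_{\mathcal X}$ is the minimum, over bases with $|\det G|=1$, of a sum of $N$ such logarithms. Taking a minimum can destroy diminishing returns, but it preserves them when every two sets share a minimizer. Fact 1 supplies that minimizer.

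The two inequalities in (6) also identify when two groups of sensors have no redundancy.

**Corollary 1 (Equality in the supermodular inequality).** *Under Assumptions 1 and 2, $h(\mathcal S\cap\mathcal T)+h(\mathcal S\cup\mathcal T)=h(\mathcal S)+h(\mathcal T)$ if and only if $O_{\mathcal S\setminus\mathcal T}\,\Sigma_{\mathcal S\cap\mathcal T}\,O_{\mathcal T\setminus\mathcal S}=0$.*

*Proof.* Put $P\equiv M_{\mathcal S\cap\mathcal T}$, $X\equiv O_{\mathcal S\setminus\mathcal T}$ and $Y\equiv O_{\mathcal T\setminus\mathcal S}$, so that $M_{\mathcal S}=P+X$ and $M_{\mathcal T}=P+Y$. By Proposition 1, the stated condition is $XP^{-1}Y=0$. If it holds, then $(P+X)P^{-1}(P+Y)=P+X+Y=M_{\mathcal S\cup\mathcal T}$, and taking determinants gives equality.

Conversely, equality throughout (6) forces $\alpha_j\beta_j=0$ for every $j$, and by Fact 2 it forces $G^\top PG$ to be diagonal. Then $G^\top XG$ and $G^\top YG$ are diagonal too, with entries $\alpha_j$ and $\beta_j$. Therefore

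$$G^\top XP^{-1}YG=(G^\top XG)(G^\top PG)^{-1}(G^\top YG)=0,$$

and $G$ is invertible. ∎

## IV. Examples and Discussion

### A. Two Correlated States

We trace the proof for $n=2$, $k=0$, $\sigma=1$, $\mathcal S=\{1\}$ and $\mathcal T=\{2\}$, with

$$\Pi^{-1}=\begin{pmatrix}7&6\\6&7\end{pmatrix},\qquad G=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

We leave $G$ unnormalized, which scales every member of (6) by the same factor. For $\mathcal X=\emptyset,\{1\},\{2\},\{1,2\}$, the matrices $G^\top M_{\mathcal X}G$ are

$$\begin{pmatrix}11&2\\2&11\end{pmatrix},\quad\begin{pmatrix}15&0\\0&12\end{pmatrix},\quad\begin{pmatrix}12&0\\0&15\end{pmatrix},\quad\begin{pmatrix}16&-2\\-2&16\end{pmatrix}.$$

Only the middle two are diagonal. The off-diagonal entries of the outer two lower their determinants, which works in our favor. The chain (6) reads

$$117\cdot252\ \le\ (11\cdot16)^2\ \le\ (15\cdot12)^2,$$

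that is, $29484\le30976\le32400$.

### B. Comparison with Earlier Proofs

The table lists what each approach needs to reach Theorem 1, once (3) and Proposition 1 are granted.

| Approach | Ingredients |
|---|---|
| Interpolation [1], [4] | Derivative of $\log\det$; inversion reverses the semi-definite order; sign of the trace of a product; integration; monotonicity of $\det$ |
| Rank-one updates [6], as presented in [7] | Matrix determinant lemma; Sherman–Morrison formula; reduction to one-element increments; regrouping of the $k+1$ readings of each sensor |
| Block version of the same update | Sylvester's identity $\det(I+XY)=\det(I+YX)$; inversion reverses the semi-definite order; monotonicity of $\det$ |
| Entropy [8], [9] | Passage to a Gaussian model; Gaussian conditioning and entropy formulas; chain rule; conditioning reduces entropy |
| Principal minors [10]–[12] | Sylvester's identity; the submodularity theorem for log principal minors; regrouping; a further bound for monotonicity |
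| This paper | Fact 1; Fact 2 |

The closest in length is the block update, which is folklore. It factors $W_a=H_a^\top H_a$, rewrites the gain of sensor $a$ as $\log\det(I+H_aM_{\mathcal S}^{-1}H_a^\top)$, and applies two monotonicity theorems for the semi-definite order. Those two theorems are themselves commonly deduced from Fact 1. We use Fact 1 directly, and Fact 2 then replaces the factorization, Sylvester's identity and both theorems.

With its ingredients quoted, the block update also takes only a few lines, so the saving over it lies in the ingredients more than in the length. In our proof every comparison is between real numbers, the rank of $W_a$ plays no role, and both halves of the theorem come from the single statement (5).

## V. Concluding Remarks

We proved the supermodularity theorem of [1], closed formula included, under its original assumptions. Beyond basic matrix algebra, the proof uses only the spectral theorem and the arithmetic-geometric mean inequality. The greedy guarantees in [1, Theorems 3 and 4] follow from the theorem as they do there; the mean square bounds of [1, Theorem 1] are a separate matter, which we did not treat.

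The dynamics entered only through (3). The same lines therefore show that $\mathcal S\mapsto\log\det\left(P+\sum_{a\in\mathcal S}W_a\right)$ is submodular and non-decreasing for every $P\succ0$ and every finite family of matrices $W_a\succeq0$.
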